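# Short proofs of ideal membership in finitely presented extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** If all elements of a finitely generated ideal in the free algebra have cofactor representations with polynomially many terms, then membership in this ideal lies in NP. We prove a converse, allowing finitely many auxiliary indeterminates. Let $X$ be finite and let polynomials be given as lists of terms. Over a finite field $K$, membership in an ideal $I\subseteq K\langle X\rangle$ lies in NP if and only if $K\langle X\rangle/I$ embeds, with generators going to generators, into a finitely presented algebra in which *every* relation has a cofactor representation with polynomially many terms. Over $\mathbb Q$, such an embedding exists if and only if membership lies in NP and the relations among any finite set of monomials have a basis of polynomial bit length. The embedding need not preserve the identity, but can be chosen to do so if no element of $I$ has a constant term.

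This is the analogue for associative algebras of the embedding theorems of Birget for semigroups and of Birget, Olshanskii, Rips and Sapir for groups. The main new tool is a random retraction of a free product onto one of its factors that keeps polynomials sparse.

## 1. Introduction

Many statements about linear operators can be proved by showing that a noncommutative polynomial lies in the ideal generated by the hypotheses [RRHP21]. A cofactor representation of the polynomial is then a proof, and its number of terms, the *weight*, measures the length of this proof. Hofstadler and Verron [HV24] showed that deciding the existence of a representation of bounded weight (given in unary) is NP-complete over $\mathbb Q$, and they gave algorithms for finding sparse representations.

In this work, we ask when short proofs exist at all. If every element of an ideal has a representation of polynomial weight, then membership in the ideal lies in NP. The converse fails for a given set of generators (Example 2.2). However, a proof may introduce auxiliary operators, together with hypotheses that imply nothing new about the original ones. We show that this freedom closes the gap.

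Our main result is Theorem 3.1. It applies to any ideal $I\subseteq K\langle X\rangle$, with $X$ finite and $K$ a finite field or $\mathbb Q$, and to any proof system for $I$ that can be checked in polynomial time. It provides a finite set $F$ of polynomials, in indeterminates that include $X$ and an identity element $e$ for $X$, such that $f\in I$ if and only if $ef\in(F)$. Every proof in the given system turns into a cofactor representation over $F$ of polynomially related weight. Moreover, the weights of *all* elements of $(F)$ are controlled, including those that involve the auxiliary indeterminates.

Over a finite field, it follows that an extension with polynomially bounded weights exists exactly if membership in $I$ lies in NP. Over $\mathbb Q$, a bound on the coefficients of relations is needed as well (Corollary 3.3). These results concern the existence of short proofs; our set $F$ is far too large for practical use.

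Relations in groups and semigroups have two terms, whereas a relation in an algebra can involve arbitrarily many monomials. To derive it from finitely many generators, it has to be split into relations with boundedly many terms. The obvious way is to give names to its partial sums. But then products of sums become single monomials, and the membership problem can become coNP-hard (Example 3.4). We proceed instead in three steps.

1. We split each relation along a flow network, in which the partial sums are hidden by free variables (Section 4.1).
2. We show that this does not make membership harder, even if the new relations are split in turn, and so on indefinitely (Sections 4.2–4.4). This is the core of the proof.
3. We generate the resulting relations by a machine encoded in finitely many polynomials (Section 5).

For groups, Birget, Olshanskii, Rips and Sapir [BORS02] proved that the word problem lies in NP if and only if the group embeds into a finitely presented group with polynomial Dehn function; see [CW23] for sharper bounds. They read this as a theorem on conservative extensions and point out that the same question can be asked for other logical systems. The semigroup case is due to Birget [Bir98]. For associative algebras, an analogue of Higman's embedding theorem was proved by Belyaev [Bel78], and a unital and undistorted version by Bahturin and Olshanskii [BO11]. These theorems do not bound the weights of representations, and we know of no earlier embedding theorem for algebras that does.

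Several of our ingredients are classical. The third step follows the usual simulation of machines by semigroup relations, as in [Bir98]. The second uses a variant of Fox's derivatives [Fox53] and the layer-by-layer computation of linear dependencies of Raz and Shpilka [RS05], which was applied to static algebraic proofs in [FHR+23]. Our use of many parallel edges is inspired by substitution and random restriction arguments in proof complexity.

## 2. Preliminaries

### 2.1. Free algebra

Throughout, $K$ is a finite field or $\mathbb Q$, and $X$ is a finite alphabet. Ideals are two-sided, tensor products are over $K$, and $*$ denotes the free product of unital algebras.

We also use a countable alphabet, in which every letter has a prescribed positive length. In finite alphabets, all letters have length $1$. The length $|w|$ of a word is the sum of the lengths of its letters. For a finite set $M$ of words, $KM$ denotes its linear span, and
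$$\operatorname{size}(M)=\sum_{w\in M}(1+|w|).$$
For a polynomial $f$, we set $\operatorname{size}(f)=\operatorname{size}(\operatorname{supp}f)$. The size ignores coefficients. By contrast, the *bit length* of $f$ is the length of its list of terms, with coefficients written in binary.

### 2.2. Cofactor representations

Let $Y$ and $F\subseteq K\langle Y\rangle$ be finite. A *cofactor representation* of $f\in(F)$ of *weight* $N$ is an identity $f=\sum_{i=1}^N\lambda_ia_if_ib_i$ with $\lambda_i\in K$, $f_i\in F$ and words $a_i,b_i$. We denote the least weight by $\operatorname{wt}_F(f)$. It is subadditive and does not increase under multiplication by scalars or words. We call
$$\delta_F(n)=\max\{\operatorname{wt}_F(f)\mid f\in(F),\ \operatorname{size}(f)\le n\}$$
the *Dehn function* of $F$. It is finite because each space $(F)\cap KM$ has finite dimension.

**Lemma 2.1** ([HV24, Cor. 3.8]). *There is a constant $c$, depending only on $F$, such that all products $a_if_ib_i$ in a representation of $f$ of least weight have degree at most $\deg(f)+c\operatorname{wt}_F(f)$.*

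*Example 2.2.* If $F$ consists of differences of words, then the weight of a difference $u-v$ of words is the number of rewriting steps between $u$ and $v$. The Baumslag–Solitar group $\langle a,t\mid t^{-1}at=a^2\rangle$ has a polynomial-time word problem and exponential Dehn function [BORS02, Sec. 1]. A monoid presentation of it therefore gives a set $F$ for which membership in $(F)$ lies in P, while $\delta_F$ grows exponentially.

### 2.3. Verifiers

We adapt the notion of proof system of Cook and Reckhow [CR79] to the linear setting.

**Definition 2.3.** A *verifier* for an ideal $I$ is a deterministic polynomial-time algorithm that takes a polynomial $g$ and a string $\pi$, and accepts only if $g\in I$. Let $T$ be nondecreasing with $T(n)\ge n$. The verifier has *cost* $T$ if, whenever $\operatorname{size}(M)\le n$, the space $I\cap KM$ is spanned by polynomials $g$ that occur in accepted pairs $(g,\pi)$ of bit length at most $T(n)$.

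**Lemma 2.4.** *An ideal $I\subseteq K\langle X\rangle$ has a verifier of polynomial cost if and only if*

- *(N) membership in $I$ lies in NP, and*
- *(B) the spaces $I\cap KM$ have bases of bit length polynomial in $\operatorname{size}(M)$.*

*Condition (B) always holds if $K$ is finite.*

*Proof.* Given (N) and (B), apply the NP verifier to a small basis. Conversely, polynomial cost clearly implies (B). To certify $f\in I$, guess accepted pairs spanning $I\cap K\operatorname{supp}(f)$ and test whether $f$ lies in their span. ∎

## 3. Short extensions and complexity

The following theorem is our main result. It is proved in Sections 4 and 5.

**Theorem 3.1.** *Let $K$ be a finite field or $\mathbb Q$, let $X$ be finite, and let $I\subseteq K\langle X\rangle$ be an ideal with a verifier $V$ of cost $T$. There are a finite alphabet $Y\supseteq X\cup\{e\}$, a finite set $F\subseteq K\langle Y\rangle$ containing $e^2-e$, $ex-x$ and $xe-x$ for $x\in X$, and a constant $c$ with the following properties.*

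1. *For $f\in K\langle X\rangle$, we have $f\in I$ if and only if $ef\in(F)$. Moreover, $(F)\cap K\langle X\rangle$ consists of the elements of $I$ with constant term zero.*
2. *$\delta_F(n)\le c\,T(cn^4)^c$ for all $n\ge1$.*
3. *If $V$ accepts a pair $(f,\pi)$ of bit length $\ell$, then $\operatorname{wt}_F(ef)\le c\,\ell^c$.*

*All elements of $F$ but one have at most two terms.*

By (1), the map $f\mapsto ef$ embeds $K\langle X\rangle/I$ into $K\langle Y\rangle/(F)$. It fixes $X$ and sends $1$ to the idempotent $e$. If no element of $I$ has a constant term, then $(F)\cap K\langle X\rangle=I$, and $f\mapsto f$ is a unital embedding.

The bound in (2) has a converse, up to polynomials.

**Proposition 3.2.** *Let $Y$ and $F$ be finite. Suppose that $K\langle X\rangle/I$ has an embedding, not necessarily unital, into $K\langle Y\rangle/(F)$ that maps each $x\in X$ to a letter. Then $I$ has a verifier of cost $c\,(n+\delta_F(cn))^c$ for some constant $c$.*

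*Proof.* Lift the embedding to a linear map $\iota\colon K\langle X\rangle\to K\langle Y\rangle$ that renames the letters and sends $1$ to a fixed polynomial. It increases sizes by at most a constant factor $c$. As a certificate for $g$, we take a cofactor representation of $\iota(g)$.

Let $\operatorname{size}(M)\le n$. Choose a basis of $I\cap KM$ and representations of least weight of its images. They involve a set $B$ of at most $n\delta_F(cn)$ products, of degree $O(n+\delta_F(cn))$ by Lemma 2.1. The equation $\iota(g)=\sum_{b\in B}\lambda_bb$, with unknowns $g\in KM$ and $\lambda_b\in K$, is a linear system of dimension polynomial in $n+\delta_F(cn)$. Its entries come from a fixed finite set. By Cramer's rule, its solution space has a basis of polynomial bit length, and the $g$-components of this basis span $I\cap KM$. ∎

We say that $I$ has a *short extension* if there is an embedding as in Proposition 3.2 with $\delta_F$ polynomially bounded. Together with Lemma 2.4, the two results give the following characterization.

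**Corollary 3.3.** *Over a finite field, an ideal $I\subseteq K\langle X\rangle$ has a short extension if and only if membership in $I$ lies in NP. Over $\mathbb Q$, it has a short extension if and only if (N) and (B) hold.*

The next example shows why the proof of Theorem 3.1 cannot simply introduce names for sums.

*Example 3.4.* Let $X=\{x_0,x_1,y\}$, and encode propositional formulas $\psi$ by words $w_\psi$ in $x_0,x_1$. Let $I_0$ be generated by the words $yw_\psi yay$, where $\psi$ has $m$ variables and $a\in\{x_0,x_1\}^m$ is an assignment that falsifies $\psi$. Membership in $I_0$ lies in P. Now let $I_1\subseteq K\langle X,z\rangle$ be generated by $I_0$ and $z-x_0-x_1$. The single word $yw_\psi yz^my$ lies in $I_1$ if and only if $\psi$ is unsatisfiable. So membership in $I_1$ is coNP-hard.

## 4. Splitting relations

In this section, we embed $K\langle X\rangle/I$ into a countably generated algebra in which every relation is a sum of few relations with at most $k$ terms, and whose ideal of relations still has a verifier of small cost. We fix
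$$D=144,\qquad k=4D.$$

### 4.1. Networks

Let $\Lambda=K$ if $K$ is finite, and $\Lambda=\{0,-1,2\}$ if $K=\mathbb Q$. From now on, a *term* is a string of letters and elements of $\Lambda$, the latter having length $1$. It stands for their product. A *list* is a tuple $\rho=(t_1,\dots,t_r)$ of $r\ge2$ terms. Its *size* is $\sum_j(1+|t_j|)$ and its *value* is $\bar\rho=\sum_jt_j$.

Every polynomial of bit length $\ell$ is, up to a nonzero scalar, the value of a list of size polynomial in $\ell$. Over $\mathbb Q$, one clears denominators and expands the coefficients in binary.

**Definition 4.1.** The *network* of $\rho$ is the directed multigraph with vertices $(j,h)$, $1\le j,h\le r$, that has $D$ numbered parallel edges from $(j,h)$ to each of $(j,h+1)$ and $(j+1,h)$, whenever these vertices exist. We regard its edges as letters. The *vertex relation* at $(j,h)$ is
$$\sum_{u\text{ leaving }(j,h)}u\;-\sum_{u\text{ entering }(j,h)}u\;-\;\begin{cases}t_j&\text{if }h=1,\\0&\text{otherwise.}\end{cases}$$

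Each vertex relation is a sum of at most $k$ terms, and in the free algebra
$$\text{the }r^2\text{ vertex relations add up to }-\bar\rho.\tag{1}$$

Let $S$ be an algebra generated by a set of *old* letters. Consider finitely many lists in the old letters whose values vanish in $S$. Take as *new* letters the edges of their networks, together with finitely many further letters, which we call *free*. We assume that $|u|\ge\operatorname{size}(\rho)$ for every edge $u$ of the network of $\rho$. The algebra
$$E=(S*K\langle\text{new letters}\rangle)/(\text{vertex relations})$$
is called a *network extension* of $S$. We fix it until the end of Section 4.3.

Each vertex relation has the form $u-t$, where $u$ is a linear combination of new letters and $t\in S$. Let $U$ be the span of the new letters modulo these linear parts $u$. We write $[\,\cdot\,]$ for classes in $U$.

**Lemma 4.2.** *Choose a spanning tree in each network, and let $Z$ be the set of new letters outside these trees. Then $E=S*K\langle Z\rangle$. Moreover, $Z$ is a basis of $U$, in which every new letter has coordinates in $\{0,\pm1\}$.*

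*Proof.* Fix a root in each tree. For a tree edge $u$, add up the relations of all vertices that $u$ separates from the root. The result is $\pm u$, plus a signed sum of distinct letters from $Z$, plus an element of $S$. These sums and the total (1) have the same span as the vertex relations. Since the total vanishes in $S$, the vertex relations merely eliminate the tree edges. The same argument applies to their linear parts. ∎

A *routing* $Q$ chooses, for each network, a column $h\in\{1,\dots,r\}$ and a number $d\in\{1,\dots,D\}$. It assigns to each new letter $u$ a sum of terms:

- $Q(u)=t_j$ if $u$ is the $d$th edge from $(j,h')$ to $(j,h'+1)$ with $h'<h$;
- $Q(u)=t_1+\dots+t_j$ if $u$ is the $d$th edge from $(j,h)$ to $(j+1,h)$;
- $Q(u)$ is the empty sum for all other edges and for all free letters.

This substitution turns the vertex relation at $(r,h)$ into $-\bar\rho$ and all others into $0$. So it defines an algebra homomorphism $q\colon E\to S$ that is the identity on $S$.

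For a uniformly random routing, an edge of the first kind receives one term with probability at most $1/D$. An edge of the second kind receives at most $r$ terms, with probability $1/(rD)$. Hence, for every new letter $u$,
$$\text{the expected number of terms of }Q(u)\text{ is at most }1/D.\tag{2}$$

### 4.2. Sparse retractions

Despite (2), the expected number of terms of $q(u^m)$ can be exponential in $m$, because all $m$ factors use the same routing. We would like to use independent routings at different positions. But the vertex relations change the number of new letters in a word, so positions are not well defined in $E$. We get around this by giving up multiplicativity.

**Definition 4.3.** A *retraction* is an $S$-bimodule homomorphism $\varphi\colon E\to S$ with $\varphi(1)=1$.

Every word can be written uniquely as $y=a_0u_1a_1\cdots u_ma_m$ with new letters $u_i$ and words $a_i$ in the old letters. We call $m$ the *height* of $y$. The factors $a_iu_{i+1}\cdots u_ja_j$, for $0\le i\le j\le m$, are its *segments*.

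Let $\Omega$ be a finite set with two self-maps, written $v\mapsto v0$ and $v\mapsto v1$, and let $Q_v$ be a routing for each $v\in\Omega$. We define polynomials $\Phi_v(y)$ in the old letters by $\Phi_v(y)=y$ if $m=0$, and otherwise by
$$\begin{aligned}\Phi_v(y)={}&\sum_{i=1}^{m}\Phi_{v0}(a_0\cdots a_{i-1})\,Q_v(u_i)\,\Phi_{v1}(a_i\cdots a_m)\\&-\sum_{i=1}^{m-1}\Phi_{v0}(a_0\cdots u_ia_i)\,\Phi_{v1}(u_{i+1}\cdots a_m).\end{aligned}\tag{3}$$
All arguments on the right have height less than $m$. By induction, $\Phi_v(ayb)=a\Phi_v(y)b$ for words $a,b$ in the old letters. We extend $\Phi_v$ linearly.

**Lemma 4.4.** *Each $\Phi_v$ induces a retraction.*

*Proof.* Let $\varphi_0,\varphi_1$ be retractions and let $q$ come from a routing. For $y=a_0u_1\cdots u_ma_m$, now with $a_i\in S$, set
$$\begin{aligned}\Psi(y)={}&\sum_{i=1}^m\varphi_0(a_0\cdots a_{i-1})\,q(u_i)\,\varphi_1(a_i\cdots a_m)\\&-\sum_{i=0}^m\varphi_0(a_0\cdots u_i)\,a_i\,\varphi_1(u_{i+1}\cdots a_m),\end{aligned}$$
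where empty products are $1$. There is one summand for each $u_i$ and one for each $a_i$. The expression is multilinear, so it defines an $S$-bimodule map on $S*K\langle\text{new letters}\rangle$, and $\Psi(1)=-1$.

We claim that $\Psi$ descends to $E$. Let $u-t$ be a vertex relation, and let $y=a_0\cdots a_m$ and $z=b_0\cdots b_{m'}$ be products as above. Set aside the three summands of $\Psi(yuz)$ belonging to $u$, $a_m$ and $b_0$, and the summand of $\Psi(ytz)$ belonging to $a_mtb_0$. The remaining summands agree in pairs, because $\varphi_0$ and $\varphi_1$ are defined on $E$. Since $u=t$ in $E$, the three summands add up to
$$\varphi_0(y)q(u)\varphi_1(z)-\varphi_0(y)\varphi_1(uz)-\varphi_0(yu)\varphi_1(z)=-\varphi_0(y)\,t\,\varphi_1(z).$$
This is the summand of $\Psi(ytz)$ that was set aside, which proves the claim.

Thus $\varphi_0+\varphi_1+\Psi$ is a retraction. For $m\ge1$, the summands with $i=0$ and $i=m$ in the second sum cancel $\varphi_1(y)$ and $\varphi_0(y)$, leaving an expression of the form (3).

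Now start with $\varphi_v^{(0)}=q_v$, and obtain $\varphi_v^{(n+1)}$ by this construction from $\varphi_{v0}^{(n)}$, $\varphi_{v1}^{(n)}$ and $q_v$. By induction, the retraction $\varphi_v^{(n)}$ agrees with $\Phi_v$ on all words of height at most $n$. As $n$ is arbitrary, the lemma follows. ∎

**Lemma 4.5.** *Let $M$ be a set of words of size $N\ge1$. There are a set $\Omega$ with $|\Omega|$ polynomial in $N$, two self-maps, and routings $Q_v$ such that*
$$\sum_{v\in\Omega}\sum_y\operatorname{size}(\Phi_v(y))\le6N|\Omega|,$$
*where $y$ runs over the segments of the words in $M$. Every monomial of $\Phi_v(y)$ has length at most $|y|$. If $K=\mathbb Q$, its coefficient is an integer of bit length polynomial in $N$.*

*Proof.* Let $y$ have height $m$. Unfolding (3) writes $\Phi_v(y)$ as a signed sum of $\chi_m$ products
$$a_0\,Q_{v\eta_1}(u_1)\,a_1\cdots Q_{v\eta_m}(u_m)\,a_m.\tag{4}$$
In each of them, $\eta_1,\dots,\eta_m$ are *pairwise distinct* binary strings of length less than $m$. Here $\chi_0=1$ and
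$$\chi_m=\sum_{i=1}^m\chi_{i-1}\chi_{m-i}+\sum_{i=1}^{m-1}\chi_i\chi_{m-i}.$$
The partial sums $x_n=\sum_{m=1}^n\chi_m9^{-m}$ satisfy $x_n\le(1+x_{n-1})^2/9+x_{n-1}^2$. By induction $x_n\le1/4$, so $\chi_m\le9^m$.

Each $Q(u_i)$ has at most $|u_i|$ terms, each of length at most $|u_i|$. Multiplying out (4) therefore gives at most $(9N)^m$ terms in total, each of length at most $|y|$. This proves the last two assertions, for any choice of routings.

Let $L=\lceil\log_2N\rceil+3$ and $\Omega=(\mathbb Z/2L\mathbb Z)\times\{0,1\}^{2L}$, with the maps
$$(i,b_1\cdots b_{2L})\,b=(i+1,\,b_2\cdots b_{2L}b),\qquad b\in\{0,1\}.$$
For fixed $v$, distinct strings $\eta$ of length less than $2L$ give distinct elements $v\eta$. Choose the routings $Q_v$ independently and uniformly at random. For $m<2L$, the $m$ routings in (4) are then independent. By (2), the expected number of terms in the full expansion of $\Phi_v(y)$ is at most $(9/D)^m=16^{-m}$.

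There are at most $N$ segments of each height. So the probability that $\Phi_v(y)\neq0$ for some $v$ and some segment $y$ with $L\le m<2L$ is at most
$$|\Omega|\,N\sum_{m\ge L}16^{-m}\le3LN\,4^{-L}<\tfrac12.$$
Suppose that this does not happen. Then $\Phi_v(y)=0$ for all $v$ and all factors $y$ of height $m\ge L$. For $m<2L$, this follows by extending $y$ to a segment. For $m\ge2L$, it follows by induction, since every summand in (3) has an argument of height at least $L$.

A word $w$ has at most $1+|w|$ segments of height $m$, and each of its letters lies in at most $m+1$ of them. Hence the expected value of $\sum_v\sum_y\operatorname{size}(\Phi_v(y))$, over the segments of height less than $2L$, is at most
$$N|\Omega|\sum_{m\ge0}(m+2)16^{-m}<3N|\Omega|.$$
By Markov's inequality, this sum exceeds $6N|\Omega|$ with probability at most $1/2$. So some choice of routings avoids both bad events. ∎

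### 4.3. Detecting relations

A retraction reduces relations in $E$ to relations in $S$ and to relations of smaller height.

**Lemma 4.6.** *Let $\varphi$ be a retraction. The formula*
$$\partial(a_0u_1\cdots u_ma_m)=\sum_{i=1}^m\varphi(a_0\cdots a_{i-1})\otimes[u_i]\otimes a_i\cdots a_m\tag{5}$$
*defines a linear map $\partial\colon E\to S\otimes U\otimes E$. An element $g\in E$ is zero if and only if $\varphi(g)=0$ and $\partial g=0$.*

*Proof.* Consider the derivation with values in $E\otimes U\otimes E$ that vanishes on $S$ and maps a new letter $u$ to $1\otimes[u]\otimes1$. It vanishes on the vertex relations, so it is defined on $E$. Applying $\varphi$ to the first factor gives $\partial$.

By Lemma 4.2, $E$ is graded by the number of letters from $Z$, with $E_0=S$ and $E_m\cong S\otimes U\otimes E_{m-1}$. Suppose that $g$ has a nonzero top component $g_m$ with $m\ge1$. Under this isomorphism, the component of $\partial g$ in $S\otimes U\otimes E_{m-1}$ is $g_m$. So $\partial g=0$ implies $g\in S$, and then $g=\varphi(g)$. ∎

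### 4.4. Iterating the construction

We now return to the ideal $I$ and the verifier $V$ of Theorem 3.1. Let $\widehat X$ consist of $X$ and of one letter $W_\xi$ of length $|\xi|+2$ for each binary string $\xi$. The *level* of a letter $u$ is $\lfloor\log_2|u|\rfloor$, so $X$ is the set of letters of level $0$.

We fix an injective encoding of the pairs (list $\rho$ over $\widehat X$, edge of its network) by binary strings $\xi$, computable and invertible in polynomial time. By padding, all edges of $\rho$ receive codes of the same length, which is at least $2\operatorname{size}(\rho)$. We identify each edge with its letter $W_\xi$. The common level of these letters is the *level of $\rho$*. It exceeds the level of every letter occurring in $\rho$.

Let $A_0=K\langle X\rangle/I$. For $j\ge1$, let $A_j$ be the network extension of $A_{j-1}$ by all lists of level $j$ whose values vanish in $A_{j-1}$, with the remaining letters of level $j$ as free letters. By Lemma 4.2, we have $A_0\subseteq A_1\subseteq\cdots$. Let $J$ be the kernel of the map $K\langle\widehat X\rangle\to\bigcup_jA_j$. Then $J\cap K\langle X\rangle=I$, and
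$$\text{if }\bar\rho\in J,\text{ then all vertex relations of }\rho\text{ lie in }J.\tag{6}$$

**Proposition 4.7.** *The ideal $J$ has a verifier $\widehat V$ of cost $c\,T(n^4)^c$, for some constant $c$, which accepts all pairs accepted by $V$.*

We first describe $\widehat V$. Apart from the pairs accepted by $V$, it accepts certificates of the following kind. They contain finite sets $M_0,\dots,M_p$ of words, where $M_j$ uses only letters of level at most $j$, and spanning sets of subspaces $R_j\subseteq KM_j$. The verifier checks that $g\in R_p$ and that each generator of $R_0$ comes with a certificate accepted by $V$. For $j=1,\dots,p$, it then runs Algorithm 1 on further data from the certificate.

In the algorithm, heights and segments refer to the letters of level $j$. We write $P_m$ for the set of those segments of words in $M_j$ that extend to the end of the word and have height at most $m$. We set $P_{-1}=\emptyset$ and $C_{-1}=0$.

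---

**Algorithm 1: Checking level $j$**

**Input:** $M_{j-1},R_{j-1},M_j,R_j$, and in addition

- a set of lists of level $j$ (letters of level $j$ in $M_j$ that are not edges of their networks are treated as free);
- a set $\Omega$ with two self-maps, routings $Q_v$, and an element $v_*\in\Omega$;
- a table of the polynomials $\Phi_v(y)$, for $v\in\Omega$ and all factors $y$ of words in $M_j$;
- spanning sets of subspaces $C_m\subseteq KP_m$, for $m$ up to the largest height $m_*$ in $M_j$.

**Output:** True if all of the following checks succeed, otherwise False.

1. The values of the lists lie in $R_{j-1}$.
2. The table obeys the recursive definition (3), and $\Phi_{v_*}(y)\in KM_{j-1}$ for all segments $y$.
3. For each $m$ and each generator $g$ of $C_m$, we have $\Phi_{v_*}(g)\in R_{j-1}$, and the expression (5) for $\partial g$, formed with $\Phi_{v_*}$, vanishes in
$$(KM_{j-1}/R_{j-1})\otimes U\otimes(KP_{m-1}/C_{m-1}).$$
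4. $R_j\subseteq C_{m_*}$.

---

All checks consist of polynomial arithmetic and linear algebra, and take time polynomial in the length of the certificate.

*Proof of Proposition 4.7.*

*Soundness.* Clearly $R_0\subseteq J$. Assume that $R_{j-1}\subseteq J$. By the first check, the given lists define a network extension $E$ of $A_{j-1}$, and $E$ maps to $A_j$. By Lemma 4.4, $\Phi_{v_*}$ induces a retraction. By the third check, Lemma 4.6 and induction on $m$, every $C_m$ vanishes in $E$. Hence $R_j\subseteq J$.

*Construction of a certificate.* Let $\operatorname{size}(M)\le n$, let $p\le\log_2n$ be the largest level occurring in $M$, and set $M_p=M$. Suppose that $M_j$ has been constructed and has size $N$.

Take all lists of level $j$ that have their value in $J$ and an edge occurring in $M_j$. Their sizes add up to at most $N$. By Lemma 4.2, the resulting extension $E$ is a free factor of $A_j$, so it embeds into $A_j$.

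Choose $\Omega$ and the routings by Lemma 4.5. By averaging, some $v_*$ satisfies $\sum_y\operatorname{size}(\Phi_{v_*}(y))\le6N$. Let $M_{j-1}$ consist of the monomials of these polynomials and of the chosen lists. Then $\operatorname{size}(M_{j-1})\le7N$. Thus, for all $j$,
$$\operatorname{size}(M_j)\le7^{\log_2n}\,n\le n^4.$$

Finally, set $R_j=J\cap KM_j$ and $C_m=J\cap KP_m$. The tensor product in the third check then embeds into $A_{j-1}\otimes U\otimes E$, so all checks succeed. This certifies a basis of $R_p=J\cap KM$.

The space $R_0$ requires at most $n^4$ pairs of bit length at most $T(n^4)$. The tables have bit length polynomial in $n$ by Lemma 4.5, since every factor arises from a segment by removing old letters at its ends. The remaining spanning sets have polynomially many entries. If $K$ is finite, this finishes the proof.

*Coefficients over $\mathbb Q$.* It remains to find bases of $R_j$ and $C_m$ of bit length polynomial in $T(n^4)$. We construct integer vectors $\theta_j(w)$, for $w\in M_j$, whose space of linear dependencies is $R_j$ and which satisfy $\|\theta_j(w)\|_1\le\kappa_j^{|w|+1}$ with $\kappa_j\geq1$. For $j=0$, Cramer's rule provides them with $\log\kappa_0$ polynomial in $T(n^4)$.

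Let $j\ge1$, write $\Phi=\Phi_{v_*}$, and let $\theta_{j-1}$, extended linearly, take values in the coordinate space $H$. For $y=a_0u_1\cdots a_m\in P_{m_*}$, define recursively
$$\theta_j(y)=\theta_{j-1}(\Phi(y))+\sum_{i=1}^m\theta_{j-1}(\Phi(a_0\cdots a_{i-1}))\otimes[u_i]\otimes\theta_j(a_i\cdots a_m)$$
in $\bigoplus_{i\ge0}H\otimes(U\otimes H)^{\otimes i}$, where $U$ carries the basis $Z$. By Lemma 4.6 and induction on $m$, the kernel of $\theta_j$ on $KP_m$ is $C_m$.

Let $\gamma\ge1$ bound the $\ell_1$-norms of all $\Phi(y)$ and $[u]$ that occur, on all levels. By Lemmas 4.2 and 4.5, we can take $\log\gamma$ polynomial in $n$. Set $\kappa_j=n^4\gamma^2\kappa_{j-1}$. Since $\Phi$ does not increase lengths, induction on $m$ shows that each of the $m+1\le n^4$ summands has norm at most $\kappa_j^{|y|+1}/n^4$. This gives the required bound.

So every $R_j$ and $C_m$ is the kernel of an integer matrix with at most $n^4$ columns and with entries of bit length polynomial in $T(n^4)$. Cramer's rule, applied to a maximal set of independent rows, yields the desired bases. ∎

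## 5. Finding a finite presentation

We call a tuple $(t_1,\dots,t_k)$ of terms over $\widehat X$ *valid* if it has a *witness*. A witness consists of a pair $(g,\pi)$ accepted by $\widehat V$, a list $\rho$ with $\bar\rho\in Kg$, and a vertex of its network whose relation has the terms $t_1,\dots,t_k$, padded with zeros. Witnesses can be checked in polynomial time. From (6) and (1), we obtain two facts.

- (V1) If $(t_1,\dots,t_k)$ is valid, then $t_1+\dots+t_k\in J$.
- (V2) If $\widehat V$ accepts a pair $(g,\pi)$ of bit length $\ell$, then $g$ is a linear combination of sums of valid tuples. The number of these tuples, their lengths and the lengths of their witnesses are polynomial in $\ell$.

In particular, the sums of valid tuples span $J$. It remains to generate them from finitely many polynomials, without creating other relations that are hard to prove.

### 5.1. A sweeping machine

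We use a deterministic machine whose tape has fixed length and lies between end markers $\vdash$ and $\dashv$. The head sits between two cells, and each state is either right-moving or left-moving. In one step, the head rewrites the next cell in its direction, passes it, and enters a state with the same direction. At an end marker, it enters a state with the opposite direction. The machine may reject in any step, and it may accept when it reaches $\vdash$.

We spell $W_\xi$ as $\alpha\beta_{\xi_1}\beta_{\xi_2}\cdots\beta_{\xi_{|\xi|}}\omega$, using four new symbols $\alpha,\beta_0,\beta_1,\omega$. The tape alphabet $\Gamma$ has $k$ read-only *output tracks*. Each of their cells holds one of these symbols, an element of $X$ or $\Lambda$, or a blank.

**Lemma 5.1.** *There is such a machine with the following properties.*

1. *The start state $s_0$ is right-moving and passes every cell without changing the cell or the state.*
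2. *From any configuration with $n\geq1$ cells, the machine stops after $O(n^2)$ steps.*
3. *Started in $s_0$ at $\vdash$, it accepts only if the output tracks, with blanks removed, spell a valid tuple. Every valid tuple is spelled by an accepted tape whose length is polynomial in the lengths of the tuple and of any given witness.*

*Proof.* After the first sweep, the machine checks the format of the tape. It then simulates, on further tracks, a one-tape Turing machine that checks the tuple against a witness written on the tape. It performs one step per round trip and rejects if it runs out of space.

For (2), we add a clock track of bits. Whenever the head turns at $\vdash$, it raises a flag. Moving right with the flag raised, it changes the first $0$ on the clock track to $1$ and lowers the flag. It rejects if it reaches $\dashv$ with the flag raised. Nothing else changes the clock track, so there are at most $n+2$ round trips from any configuration. Polynomial padding, with a clock track of zeros, provides enough time and space for (3). ∎

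### 5.2. Translation into polynomials

As in the treatment of operators between different spaces [RRHP21], we arrange the indeterminates in a quiver. Its vertices are $0,1,2,3$, and paths are read from left to right. In the table, $a\in\Gamma$, $s$ is a state, and $1\le i\le k$.

| Arrows | Source and target |
|---|---|
| $x\in X$ | $0\to0$ |
| $\alpha$; $\ \beta_0,\beta_1$; $\ \omega$ | $0\to1$; $\ 1\to1$; $\ 1\to0$ |
| $\vdash$; $\ a^L$; $\ a^R$; $\ \dashv$ | $0\to2$; $\ 2\to2$; $\ 3\to3$; $\ 3\to0$ |
| machine heads $(s,i)$ | $2\to3$ |
| output heads $o_{i,v}$, $v\in\{0,1\}$ | $v\to3$ |

The alphabet $Y$ consists of the arrows and of letters $e_0,\dots,e_3$, and we set $e=e_0$. The spelling of the $W_\xi$ identifies $K\langle\widehat X\rangle$ with a subalgebra of $K\langle Y\rangle$, preserving lengths. The set $F$ has four parts, where a rule stands for the difference of its two sides.

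(F1) The polynomials $e_v^2-e_v$ and $e_ve_w$ for $v\ne w$, as well as $e_vy-y$ and $ye_w-y$ for each arrow $y\colon v\to w$.

(F2) For each $i$, the transitions of the machine:
$$\begin{aligned}(s,i)\,a^R&\to b^L(s',i),&(s,i)\,{\dashv}&\to(s',i)\,{\dashv}&&\text{for right-moving }s,\\ a^L(s,i)&\to(s',i)\,b^R,&{\vdash}\,(s,i)&\to{\vdash}\,(s',i)&&\text{for left-moving }s.\end{aligned}$$
The right-hand side is replaced by $0$ for a rejecting transition, and by $o_{i,0}$ for an accepting one.

(F3) The rules $o_{i,0}\,{\dashv}\to e_0$ and $o_{i,1}\,{\dashv}\to0$, and, if $y$ is the symbol of $a$ on the $i$th output track,
$$o_{i,v}\,a^R\to\begin{cases}o_{i,v}&\text{if }y\text{ is blank},\\ y\,o_{i,v}&\text{if }y\in\Lambda,\\ y\,o_{i,w}&\text{if }y\text{ is an arrow }v\to w,\\0&\text{otherwise.}\end{cases}$$

(F4) The polynomial $\sigma=\sum_{i=1}^k{\vdash}\,(s_0,i)$.

Only $\sigma$ has more than two terms. Modulo (F1), the element $1$ and the paths of the quiver, including the trivial paths $e_v$, form a basis. A nonempty word of length $n$ is turned into a path or into $0$ with weight $O(n)$.

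The left-hand sides in (F2) and (F3) have two letters, and no letter occurs both as a first and as a second letter. So the rules do not overlap. They also do not increase lengths.

Cut a path into *pieces* at its visits to the vertex $0$. Every left-hand side lies within a piece, and every piece contains at most one head. A machine head simulates the machine, stopping early if it runs into an end of the path, and each step of an output head consumes a cell or the marker $\dashv$. By Lemma 5.1(2), rewriting a path of length $n$ thus terminates after $O(n^2)$ steps. By the diamond lemma [Ber78], $1$ and the irreducible paths form a basis modulo (F1)–(F3).

A piece from $0$ to $0$ that contains a head is reducible. One without a head is a letter of $\widehat X$. Therefore an irreducible path either avoids the vertex $0$ or factors uniquely as $\mu w\nu$, where

- $\mu$ is an irreducible path that ends at its first visit to $0$,
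- $w$ is a word over $\widehat X$, and
- $\nu$ is an irreducible path that starts at $0$ and does not return.

Here $\mu$ and $\nu$ may equal $e_0$. Conversely, all such products are irreducible. We call $\nu$ *reduced* unless it has the form ${\vdash}\,\tau^L(s_0,k)$ with $\tau\in\Gamma^*$.

**Lemma 5.2.** *Every $f\in K\langle Y\rangle$ of size $n$ differs by an element of $(F)$ of weight $O(n^2)$ from a polynomial*
$$f_0+\sum_{\mu,\ \nu\text{ reduced}}\mu\,f_{\mu,\nu}\,\nu,\tag{7}$$
*where $f_0$ is a combination of $1$ and of irreducible paths avoiding $0$, and the $f_{\mu,\nu}\in K\langle\widehat X\rangle$ have total size at most $kn$. A polynomial of the form (7) lies in $(F)$ if and only if $f_0=0$ and all $f_{\mu,\nu}$ lie in $J$.*

*Proof.* By Lemma 5.1(1), the product $\sigma\tau^R$ rewrites to
$$\sigma_\tau=\sum_{i=1}^k{\vdash}\,\tau^L(s_0,i).$$
So $\sigma_\tau$ has weight $O(|\tau|+1)$. To obtain (7), we bring each monomial of $f$ into normal form and use $\sigma_\tau$ to replace a nonreduced $\nu$ by $k-1$ reduced ones.

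For the second statement, we determine the ideal generated by $\sigma$ modulo (F1)–(F3). It is spanned by the products of $\sigma$ with an irreducible path ending at $0$ on the left and one starting at $3$ on the right. These products have the form
$$\mu w\,\sigma\,\tau^R\qquad\text{or}\qquad\mu w\,\sigma\,\tau^R{\dashv}\,w'\nu.$$
The first has the normal form $\mu w\sigma_\tau$. In the second, all $k$ heads perform the same computation on $\tau$. If it rejects, the normal form is $0$. If it accepts, the $i$th output head writes the $i$th term of a valid tuple, and the normal form is $\mu w(t_1+\dots+t_k)w'\nu$.

By Lemma 5.1(3), all valid tuples arise in this way, and their sums span the ideal $J$. Let $\mathcal L$ and $\mathcal R$ be the spans of the paths $\mu$ and $\nu$. It follows that $K\langle Y\rangle/(F)$ is the direct sum of
$$\mathcal L\otimes\big(K\langle\widehat X\rangle/J\big)\otimes\big(\mathcal R/\operatorname{span}\{\sigma_\tau\}\big)$$
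and the space whose basis consists of $1$ and the irreducible paths avoiding $0$. The $\sigma_\tau$ have disjoint supports, so the reduced $\nu$ form a basis of the last tensor factor. ∎

### 5.3. Putting everything together

*Proof of Theorem 3.1.* Let $f\in K\langle X\rangle$ have constant term $\lambda$. Modulo (F1), we have $ef\equiv efe$ and $f\equiv\lambda+e(f-\lambda)e$, in both cases with weight $O(\operatorname{size}(f))$. Since $J\cap K\langle X\rangle=I$, statement (1) follows from Lemma 5.2.

If an accepted tape $\tau$ spells $(t_1,\dots,t_k)$, then $\sigma\tau^R{\dashv}$ rewrites to $e(t_1+\dots+t_k)e$ with weight $O(|\tau|^2)$. Together with (V2) and Lemma 5.1(3), this shows that
$$\operatorname{wt}_F(ege)\text{ is polynomial in }\ell\text{ whenever }\widehat V\text{ accepts a pair }(g,\pi)\text{ of bit length }\ell.\tag{8}$$
As $\widehat V$ accepts everything that $V$ accepts, statement (3) follows.

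Finally, let $f\in(F)$ have size at most $n$. By Lemma 5.2, up to weight $O(n^2)$, it is a sum of at most $kn$ products $\mu\,ef_{\mu,\nu}e\,\nu$, with $f_{\mu,\nu}\in J$ of size at most $kn$. By Proposition 4.7, each $f_{\mu,\nu}$ is a linear combination of at most $kn$ polynomials occurring in accepted pairs of bit length polynomial in $T(k^4n^4)$. Now (8) gives statement (2). ∎

*Remark 5.3.* The exceptional polynomial $\sigma$ cannot be avoided in general. If all elements of $F$ have at most two terms, then every space $(F)\cap KM$ is spanned by polynomials with at most two terms, and so is $I$.

*Remark 5.4.* The quiver keeps the letters of $\widehat X$ from being inserted into a machine configuration or into the spelling of another letter. This is why the identity of $K\langle X\rangle/I$ becomes a proper idempotent. We do not know whether the embedding can always be made unital when $I$ contains polynomials with a constant term.

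## 6. Applications

Let $I=(G)$ be finitely generated. A Gröbner basis computation proves membership by a *derivation*: a sequence of polynomials, each of which is an element of $G$, a linear combination of two earlier ones, or an earlier one multiplied by a letter on one side. Intermediate results can be reused, so unfolding a derivation into a cofactor representation may take exponentially many terms. Derivations can be checked in polynomial time, however, and Theorem 3.1(3) applies to them.

**Corollary 6.1.** *For every finite $G\subseteq K\langle X\rangle$, there is a finite set $F$ satisfying Theorem 3.1(1) for $I=(G)$ such that $\operatorname{wt}_F(ef)$ is polynomially bounded in the bit length of any derivation of $f$ from $G$.*

Corollary 3.3 does not require $I$ to be finitely generated, or even that generators of $I$ be known.

**Corollary 6.2.** *The ideal of relations among finitely many $d\times d$ matrices over a commutative polynomial ring $K[z_1,\dots,z_m]$ has a short extension. In particular, for fixed $d$ and finite $X$, this holds for the ideal of polynomial identities of $d\times d$ matrices in $\mathbb Q\langle X\rangle$.*

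*Proof.* The entries of a product of $n$ of the matrices are polynomials of degree $O(n)$ in a fixed number of variables, with coefficients of bit length $O(n)$. So $I\cap KM$ is the kernel of a matrix computable in polynomial time, which gives (N) and (B). For the second statement, take generic matrices. ∎

Finally, we revisit Example 3.4, where the existence of a short extension is equivalent to an open problem in complexity theory.

**Corollary 6.3.** *The ideal $I_0$ of Example 3.4 has a short extension. The ideal $I_1$ has one if and only if $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* The first statement is immediate from Corollary 3.3. A polynomial $f$ lies outside $I_1$ if and only if some word $w\notin I_0$ over $X$ has a nonzero coefficient after substituting $x_0+x_1$ for $z$ in $f$. Each monomial of $f$ contributes $w$ with multiplicity $0$ or $1$, which can be determined by comparing letters. So membership in $I_1$ lies in coNP, and it is coNP-complete by Example 3.4. Moreover, $I_1\cap KM$ is the kernel of a matrix with entries $0$ and $1$, so (B) holds. The claim follows from Corollary 3.3. ∎

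The ideals $I_0$ and $I_1$ present the same algebra. Unless $\mathrm{NP}=\mathrm{coNP}$, the existence of short proofs therefore depends on the chosen generators of an algebra, in contrast to the situation for groups and semigroups.
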